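# EXACT DISTRIBUTION-FREE INFERENCE FOR THE COVERAGE OF TRIMMED k-MEANS ZONES

Claude

*Autonomous unpublished manuscript*

An exact pivot is obtained for the probability content of a zone fitted to the observations that a trimming procedure retains. It holds for i.i.d. data from any law, in any dimension and for any symmetric algorithm. It needs a randomized sample size, some refits, and a reserve of observations of which enough fall outside the zone.

For exactly optimal trimmed $k$-means, with fixed $k$ and dimension and an arbitrary absolutely continuous law, the classical normal limit for the coverage holds if and only if the optimal population zone is unique. When it is not, then at all but countably many trimming levels the usual tolerance zone asymptotically misses its guarantee, whatever the confidence level. The pivot gives a corrected radius with a finite sample guarantee. With slightly more than $\sqrt n$ observations withheld, the corrected zone is asymptotically exact and root-$n$ accurate for every such law, and it attains Wilks' limit when the optimal zone is unique.

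*AMS subject classifications.* Primary 62G15, 62H30; secondary 60F05, 62G35.

*Key words and phrases.* Impartial trimming, $k$-means, tolerance zones, selective inference, sample compression.

## 1. Introduction.

The trimmed $k$-means of Cuesta-Albertos, Gordaliza and Matrán [C-G-M (1997)] let the data decide both where the clusters are and which observations to ignore. From $t$ points in $\mathbb R^p$, one keeps the subset $A$ of size $h$ and the $k$ centers $M$ that solve

$$\min_{\#A=h}\ \min_{M}\ \sum_{x\in A}\Phi\big(d(x,M)\big),\tag{1}$$

where $\Phi$ is a penalty function and $d(x,M)$ is the distance to the nearest center. The retained points are those lying in a union $Z$ of $k$ balls of equal radius.

García-Escudero, Gordaliza and Matrán [G-G-M (1999)] proved a central limit theorem for the centers and the radius, and proposed $Z$ as a tolerance region for mixtures. Its calibration rests on the limit

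$$\sqrt t\,\big(P(Z)-h/t\big)\longrightarrow_D N\big(0,\alpha(1-\alpha)\big),\tag{2}$$

where $P$ is the law of the data and $\alpha$ is the trimming level. Analogous limits for other regions appear in Butler (1982), Butler, Davies and Jhun (1993) and Di Bucchianico, Einmahl and Mushkudiani (2001).

The limit in (2) is free of $P$, but its proof assumes a unique population optimum. This can seldom be checked; see Remark 4.1 of G-G-M (1999) and, for the same difficulty today, Trapote Reglero, García Escudero and Mayo Íscar (2026). Two questions follow. For which laws is (2) true? And what can be guaranteed about the zone, in a finite sample, when the law is unknown? This paper answers both.

Exact distribution-free coverage laws are known for regions built by successive cuts [Wilks (1941), Tukey (1947)] and for fully supported convex programs [Campi and Garatti (2008)]. The solution of (1) is of neither kind. Calibrating the radius on $\nu$ held-out points [Vovk (2012)] is exact, but leaves an error of order $\nu^{-1/2}$. Full conformal prediction controls the mean coverage and, without further assumptions, gives no comparable tolerance guarantee [Bian and Barber (2023)]. Uniform empirical process bounds, and those of Campi and Garatti (2011) for discarded constraints, deteriorate with the number of parameters.

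The closest finite sample theory is that of Campi and Garatti (2023). Their "preference" property holds for (1), but by itself it bounds the coverage only from above. Their lower bound requires that points which are harmless one at a time be harmless together. This fails for (1), because several trimmed points can jointly attract a center.

The key step here is to draw the sample size at random from a short window. Given the retained points and a sequence of points outside the zone, the sample size then has a truncated negative binomial law whose only parameter is the unknown coverage. The truncation can be observed, by adding or removing outside points and checking whether the fit changes.

Conditioning on a selection and inverting a truncated law is the method of Lee, Sun, Sun and Taylor (2016) and Fithian, Sun and Taylor (2014). Chen and Bien (2020) applied it to outlier removal, and Tian and Taylor (2018) combined it with randomization. Exactness in those works comes from a parametric model, whereas here the exponential family is created by the design. The underlying counting argument is of the kind used by Gärtner and Welzl (2001) and Campi and Garatti (2008, 2023).

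Section 2 fixes the notation. Section 3 gives the pivot, a dimension-free bound on the length of the resulting interval for optimal subset rules, and a tolerance zone with a finite sample guarantee. Section 4 treats the exact solution of (1), for fixed $k$ and $p$ and every absolutely continuous law. There we characterize (2), find the true limit whenever the optimal radius is unique, and show that the corrected zone is asymptotically exact. Section 5 contains examples: (2) fails for the standard normal law when $k,p\ge2$, and the true guarantee of the usual zone can be arbitrarily close to zero.

The finite sample guarantees also cover heuristic algorithms. Our results on precision concern exact optima only.

## 2. Notation and preliminaries.

Let $X_1,X_2,\dots$ be independent with law $P$ on $\mathbb R^p$. Except in Section 3.1, $P$ is absolutely continuous. No moments are assumed. We write $P_t$ for the empirical measure of the first $t$ observations, $G_t=\sqrt t(P_t-P)$ and $Qf=\int f\,dQ$.

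The penalty $\Phi:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, with $\Phi(0)=0$. The numbers $\alpha,\delta\in(0,1)$ are fixed, $\sigma^2=\alpha(1-\alpha)$, $\mathcal N$ is the standard normal distribution function and $z=\mathcal N^{-1}(1-\delta)$.

For $M\in(\mathbb R^p)^k$, put $B(M,r)=\{x:d(x,M)\le r\}$ and

$$g_{M,r}=\big(\Phi(r)-\Phi(d(\cdot,M))\big)_+=\int_0^r I_{B(M,s)}\,d\Phi(s).$$

If $Q$ is a finite measure and $0<u<Q(\mathbb R^p)$, the total penalty of the mass $u$ nearest to $M$ is

$$C(M;Q,u)=\int_0^\infty\big(u-Q(B(M,s))\big)_+\,d\Phi(s)=\max_{r\ge0}\big\{u\Phi(r)-Qg_{M,r}\big\}.\tag{3}$$

The maximum is attained at the smallest $r$ with $Q(B(M,r))\ge u$. Let $V(M)=C(M;P,1-\alpha)$ and $V_t(M)=C(M;P_t,h/t)$.

**Definition 1.** $\Theta_0$ is the set of pairs $(M,r)$ such that $M$ minimizes $V$ and $P(B(M,r))=1-\alpha$. The *optimal zone is unique* if all the sets $B(M,r)$, $(M,r)\in\Theta_0$, agree up to $P$-null sets. The *optimal radius is unique* if all these pairs have the same $r$.

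For each $h$-set $A$, let $M(A)$ be a measurable choice of centers attaining the inner minimum in (1). Put

$$r(A)=\max_{x\in A}d(x,M(A)),\qquad Z(A)=B(M(A),r(A)).$$

**Definition 2.** For $t>h$, the *optimal subset* is the $h$-subset $A$ of $\{X_1,\dots,X_t\}$ solving (1), ties being broken by the lexicographic order of the sorted subsets. We write $M_t=M(A)$, $r_t=r(A)$ and

$$q=1-P(Z(A)),\qquad \alpha_t=1-h/t,\qquad \xi_t=\sqrt t\,(q-\alpha_t)/\sigma .$$

Thus $M_t$ minimizes $V_t$. Almost surely, every discarded point is outside $Z(A)$. A discarded point at distance less than $r(A)$ could profitably replace the farthest retained one, and equality of the distances has probability zero for each fixed choice of indices.

Unions of $k$ balls form a Vapnik–Chervonenkis class. Let $\|\cdot\|$ denote the supremum over this class. We use two standard facts [van der Vaart and Wellner (1996), Chapters 2.4–2.6 and 2.14].

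**(E1)** $\|P_t-P\|\to0$ a.s., and $\sup_tE\exp(c\|G_t\|)<\infty$ for every $c$.

**(E2)** $G_t$ converges weakly to the $P$-Brownian bridge $G$, whose paths are bounded and uniformly continuous for the pseudometric $P(Z\triangle Z')$.

Notice that $\sigma\xi_t=G_t(Z(A))$. The next lemma is the consistency argument of C-G-M (1997), in the form that we need.

**Lemma 2.1.** *The set $\Theta_0$ is nonempty and compact, and each of its elements has $k$ distinct centers. If $\alpha_t\to\alpha$, the distance from $(M_t,r_t)$ to $\Theta_0$ tends to zero a.s.*

**Proof.** Allow centers at $\infty$, with empty balls around them. Since spheres are $P$-null, the map $(M,r)\mapsto I_{B(M,r)}$ is continuous from $(\mathbb R^p\cup\{\infty\})^k\times[0,\infty)$ into $L^1(P)$. By Fatou's lemma, $V$ is lower semicontinuous. Its minimum is therefore attained on a nonempty compact set, and is finite.

An infinite or repeated center can be moved to a new point of the support of $P$. This never lowers $P(B(M,s))$ and raises it for small $s$, so it lowers $V$. Hence minimizers have distinct finite centers. Their radii are bounded because $\alpha>0$, and $\Theta_0$ is compact.

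For a minimizer $M_0$, (E1) gives $V_t(M_t)\le V_t(M_0)\to V(M_0)$. By Fatou's lemma again, every limit point of $M_t$ minimizes $V$. Finally, $P(B(M_t,r_t))\to1-\alpha$, so $r_t$ is bounded and all limit pairs belong to $\Theta_0$. □

## 3. The exact law of the sample size given the zone.

### 3.1. *Arbitrary trimming procedures.*

In this subsection $P$ is any probability law. A *trimming procedure* is a measurable, possibly randomized, rule that gives each point of a finite sample a label in $\{0,1,\dots,k\}$. Label $0$ means "discarded." We require only symmetry: permuting the sample permutes the labels, in distribution. Any algorithm becomes symmetric if its input is first shuffled.

Let $A$ be the list of retained points together with their labels. A *zone* is any set $Z(A)$ for which $(x,A)\mapsto I_{Z(A)}(x)$ is measurable. Put $q=1-P(Z(A))$ and, if $q>0$, $P_A=P(\,\cdot\mid Z(A)^c)$.

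Given $n$ observations, fix positive integers $L,\nu$ with $L+\nu<n$, and set $b=n-\nu$ and $a=b-L$. We call $X_{b+1},\dots,X_n$ the *reserve*. The construction has three steps.

1. Draw $T$ uniformly from $\{a,\dots,b\}$, independently of the data, and run the procedure on $X_1,\dots,X_T$. Keeping the order of appearance, split these points into three lists: the retained points $A$, the discarded points $D$ inside $Z(A)$, and the discarded points $Y_1,\dots,Y_{T-H}$ outside $Z(A)$. Here $H=\#A+\#D$.

2. Let $R$ be the event that at least $L$ reserve points are outside $Z(A)$. On $R$, use the first $b-T$ of them to extend the last list to $Y=(Y_1,\dots,Y_{b-H})$.

3. For each $i\ne T$ with $a\vee H\le i\le b$, run the procedure afresh on $(A,D,Y_1,\dots,Y_{i-H})$. Put $e_i=1$ if it retains exactly $A$, with the same labels, and $e_i=0$ otherwise. Put $e_T=1$, and $e_i=0$ for $i<H$.

With $U$ an independent uniform variable on $(0,1)$, define for $\theta\in(0,1]$

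$$F(\theta)=\frac{\sum_{i=a}^{T-1}e_i\binom iH\theta^i+U\binom TH\theta^T}{\sum_{i=a}^be_i\binom iH\theta^i}.\tag{4}$$

**Theorem 3.1.** *For every law $P$, every trimming procedure and every zone, almost surely on $R$,*

$$\Pr(T=i\mid A,D,Y,e,R)\ \propto\ e_i\binom iHq^i,\qquad a\le i\le b.$$

*Consequently, $F(q)$ is uniform on $(0,1)$ given $A$ and $R$. The set*

$$\mathcal I=\{\theta\in(0,1]:\ \delta/2\le F(\theta)\le1-\delta/2\}$$

*is an interval which contains $q$ with conditional probability exactly $1-\delta$.*

**Proof.** On $R$ we have $q>0$ a.s. Fix $h=\#A$, the labels of $A$, and $H$. Let $\pi_i$ be the probability that a run on $(A,D,Y_1,\dots,Y_{i-H})$ retains exactly $A$ with those labels, and let $\pi_i=0$ for $i<H$.

When $T=t$, there are $\binom tH\binom Hh$ ways of assigning the indices to the three lists. By symmetry, all of them contribute equally. The restriction of $P$ to $Z(A)^c$ is $qP_A$, which yields a factor $q$ for each of $Y_1,\dots,Y_{t-H}$. Given the fitted sample, and given which reserve points are outside the zone, those points are independent with law $P_A$.

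Hence, on $R\cap\{T=t\}$, the vector $(A,D,Y,e)$ has density

$$\frac{1}{L+1}\binom Hh\Pr\big(\mathrm{Bin}(\nu,q)\ge L\big)\prod_{i=a}^b\pi_i^{e_i}(1-\pi_i)^{1-e_i}\ \times\ e_t\binom tHq^{t-H}$$

with respect to $P^h(dA)\,(P|_{Z(A)})^{H-h}(dD)\,P_A^{b-H}(dY)$ and counting measure in $e$. The factor $\pi_t$ comes from the original run, and the other factors of the product come from the reruns. Neither the dominating measure nor the expression before the sign $\times$ depends on $t$. This proves the first claim.

Now $F(q)$ is the randomized probability integral transform of $T$, so it is uniform. Finally, $F(\theta)$ is the mean of a nonincreasing function of $i$ under a family with monotone likelihood ratio. It is therefore nonincreasing in $\theta$, and $\mathcal I$ is an interval. □

By Chernoff's bound, $R$ has conditional probability at least $1-e^{-L/4}$ whenever $\nu q\ge2L$.

### 3.2. *Optimal subsets and their lifetime.*

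An *optimal subset rule* retains the first $h$-subset of the sample in a fixed measurable total order on $h$-sets. Its zone must leave out all the discarded points a.s. Definition 2 is an example. For such a rule $D$ is empty and $H=h$, and we again write $\alpha_i=1-h/i$.

Apply the rule to $t>h$ observations. Extend the list of discarded points to an infinite sequence $Y$, using fresh observations that fall outside $Z(A)$. The *lifetime* of $A$ is

$$\tau=\sup\{i:\ A\text{ is retained from }(A,Y_1,\dots,Y_{i-h})\}\ \ge t .$$

A subset that is optimal in a sample is optimal in every subsample containing it. So, in Theorem 3.1 with $h<a$, we have $e_i=I\{i\le\tau\}$.

The count made in that theorem shows that, for sample size $t$, the law of $(A,Y)$ is

$$\binom thq^{t-h}\,I\{\tau\ge t\}\,P^h(dA)\,P_A^\infty(dY).\tag{5}$$

Let $E_t$ denote expectation under (5).

**Lemma 3.1.** *For an optimal subset rule, an integer $m\ge1$ and a measurable $f\ge0$,*

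$$E_t\big[f(q)\,q^mI\{\tau\ge t+m\}\big]=\alpha_{t+1}\cdots\alpha_{t+m}\,E_{t+m}f(q).\tag{6}$$

**Proof.** Compare (5) at $t$ and at $t+m$, using $\binom ih/\binom{i+1}h=\alpha_{i+1}$. □

The next result bounds the length of the exact interval by the mean error of the naive in-sample estimate. The dimension and the criterion play no other role.

**Theorem 3.2.** *Consider an optimal subset rule with $h<a$, and let*

$$\rho=\frac1{L+1}+E\Big(\frac q{\alpha_{T+1}}-1\Big)_+ .$$

*If $\gamma\in(0,1)$ and $\rho\le\gamma^2/2$, then with probability at least $1-3\gamma$ either $R$ fails or*

$$\mathcal I\subset[qe^{-s},qe^s],\qquad s=4\rho\gamma^{-2}\log\frac4{\gamma\delta}.$$

**Proof.** Let $w_i=\Pr(T=i\mid A,Y)$. By (5), these weights are supported on $[a,\tau\wedge b]$, where $w_{i+1}/w_i=q/\alpha_{i+1}$. Therefore

$$\max_iw_i\le w_a+\sum_iw_i\,(q/\alpha_{i+1}-1)_+ ,$$

and the right side has expectation $\rho$. With the infinite sequence $Y$, the function $F$ is defined on the whole sample space and $F(q)$ is uniform. So, with probability at least $1-3\gamma$, we have $\max_iw_i\le\rho/\gamma$ and $\gamma\le F(q)\le1-\gamma$.

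Let $m=\lfloor\gamma^2/(2\rho)\rfloor\ge\gamma^2/(4\rho)$. On that event, each of the sets $\{i\ge T+m\}$ and $\{i\le T-m\}$ has weight at least $\gamma/2$. For $u>0$, both $F(qe^u)$ and $1-F(qe^{-u})$ are then at most $(2/\gamma)e^{-um}$. This is less than $\delta/2$ when $u>s$. □

### 3.3. *A zone with prescribed coverage.*

Consider any trimming procedure that retains at least one point, with centers $M(A)$ computed from the labeled retained points. Define $r(A)$ as in Section 2.

For each $r\ge r(A)$, carry out the construction of Section 3.1 with the zone $B(M(A),r)$. Use the same $T$, the same original fit and the same random seeds for all $r$, and call $R_r$ the corresponding event. Let $F_r$ be the value of (4) at $\theta=\alpha$ and $U=1$ if $R_r$ occurs, and let $F_r=0$ otherwise. This is a step function of $r$. Define

$$\hat r=\sup\big(\{r(A)\}\cup\{r\ge r(A):F_r>\delta\}\big),\qquad \hat Z=B(M(A),\hat r).$$

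**Theorem 3.3.** *Let $\nu\ge2L/\alpha$. For every absolutely continuous $P$, all $k$ and $p$, and every such procedure,*

$$\Pr\big(P(\hat Z)\ge1-\alpha\ \big|\ A\big)\ge1-\delta-e^{-L/4}\quad\text{a.s.}$$

**Proof.** Let $r^*=r^*(A)$ be the smallest radius with $P(B(M(A),r^*))=1-\alpha$. For fixed $P$, the set $B(M(A),r^*)$ is a zone in the sense of Section 3.1, and it has $q=\alpha$. If $P(\hat Z)<1-\alpha$, then $r^*>\hat r\ge r(A)$, so $F_{r^*}\le\delta$.

Given $A$, the event $R_{r^*}$ fails with probability $\Pr(\mathrm{Bin}(\nu,\alpha)<L)\le e^{-L/4}$. When it occurs, $F_{r^*}$ is at least the uniform variable of Theorem 3.1. □

## 4. The main results.

We return to the optimal subset of Definition 2, with $k$, $p$ and $P$ fixed. We begin by relating its lifetime to the law of the coverage.

**Lemma 4.1.** *Suppose that $\alpha_t\to\alpha$. Then $\sqrt t/(\tau-t)=O_P(1)$. If, in addition, $\xi_t\to_DN(0,1)$, then $(\tau-t)/\sqrt t\to\infty$ in probability.*

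**Proof.** Fix $\lambda>0$, and put $m=\lfloor\lambda\sqrt t\rfloor$, $\kappa=\lambda\sigma/\alpha$ and $W_t=(q/\alpha_t)^m$. By (E1), $\xi_t$ has bounded exponential moments of all orders. Since $W_t\le\exp\big(m\sigma|\xi_t|/(\alpha_t\sqrt t)\big)$, it follows that $W_t-e^{\kappa\xi_t}\to0$ in $L^1$.

The identity $\alpha_{t+i}-\alpha_t=hi/(t(t+i))$ gives

$$\prod_{i=1}^m\frac{\alpha_{t+i}}{\alpha_t}\to e^{\kappa^2/2},\qquad \frac{\sqrt t\,(\alpha_{t+m}-\alpha_t)}\sigma\to\kappa .\tag{7}$$

Taking $f=1$ in (6), we obtain

$$E\big[e^{\kappa\xi_t}I\{\tau<t+m\}\big]=Ee^{\kappa\xi_t}-e^{\kappa^2/2}+o(1).$$

The upper limit of the right side is $O(\lambda)$ as $\lambda\to0$. It is zero for every $\lambda$ if $\xi_t\to_DN(0,1)$. Both claims now follow from the tightness of $\xi_t$. □

**Theorem 4.1.** *Let $P$ be absolutely continuous and $\alpha_t=\alpha+O(t^{-1/2})$. The following statements are equivalent.*

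(a) *The optimal zone is unique.*

(b) *The limit* (2) *holds, that is, $\xi_t\to_DN(0,1)$.*

(c) *$(\tau-t)/\sqrt t\to\infty$ in probability.*

*The implications* (a) ⇒ (b) ⇒ (c) *need only $\alpha_t\to\alpha$.*

**Proof.** If $Z_0$ is the unique optimal zone, Lemma 2.1 gives $P(Z(A)\triangle Z_0)\to0$. By (E2), $\sigma\xi_t=G_t(Z_0)+o_P(1)$, which proves (b). Lemma 4.1 shows that (b) implies (c).

Suppose now that (a) fails. Choose $(M^1,r^1)$ and $(M^2,r^2)$ in $\Theta_0$ whose zones differ on a set of positive probability, with each $r^j$ the smallest optimal radius for $M^j$. Write $g_j=g_{M^j,r^j}$.

All optimal zones have the same probability. So every optimal zone $Z$ misses a set of positive probability in at least one of these two zones, and $\max_jP(g_jI_{Z^c})>0$. By continuity and Lemma 2.1, there is a $c>0$ such that

$$\max_{j=1,2}P_Ag_j\ge c$$

with probability tending to 1.

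Add to the sample the next $m=\lfloor\lambda\sqrt t\rfloor$ terms of $Y$, which we call $Y'_1,\dots,Y'_m$. Given the sample, they are independent with law $P_A$. Let $s^j$ be the $h$th smallest distance to $M^j$ in the enlarged sample. Since $m=o(t)$ and $r^j$ is minimal, $s^j\ge r^j-o_P(1)$. By (3), the cost of the $h$ points of the enlarged sample nearest to $M^j$ is

$$h\Phi(s^j)-tP_tg_{M^j,s^j}-\sum_{i=1}^mg_{M^j,s^j}(Y_i')\ \le\ tV_t(M^j)-m\big(P_Ag_j-o_P(1)\big).$$

The integral in (3), together with (E1), shows that $V_t-V=O_P(t^{-1/2})$ uniformly on compact sets. Since $V(M^j)\le V(M_t)$, we get

$$tV_t(M^j)\le tV_t(M_t)+O_P(\sqrt t).$$

The last term does not depend on $\lambda$, and $tV_t(M_t)$ is the cost of $A$. For large $\lambda$, then, one of the two competitors is cheaper than $A$ with probability close to 1. Thus $\tau-t=O_P(\sqrt t)$, and (c) fails. □

When several zones are optimal, the sampling noise chooses among them, as in the theory of stochastic programs [Shapiro (1991)]. Identity (6) shows that, if the optimal radius is unique, this choice always acts against the coverage.

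**Theorem 4.2.** *Let $P$ be absolutely continuous and $\alpha_t=\alpha+O(t^{-1/2})$. Assume that the optimal radius is unique, and call it $r_0$. Then*

$$\xi_t\longrightarrow_D\xi=\sigma^{-1}G\big(B(M^*,r_0)\big),$$

*where $M^*$ maximizes $G(g_{M,r_0})$ over the minimizers $M$ of $V$. The law of $\xi$ has a nondecreasing density with respect to $N(0,1)$.*

*In particular, for the usual choice $h=\lceil(1-\alpha)t+z\sigma\sqrt t\,\rceil$, the guarantee $\Pr\big(P(Z(A))\ge1-\alpha\big)$ converges. Its limit is $1-\delta$ if the optimal zone is unique, and is strictly smaller otherwise.*

**Proof.** Let $\mathcal M$ be the set of minimizers of $V$, and write $g_M=g_{M,r_0}$. The process

$$G(g_M)=\int_0^{r_0}G(B(M,s))\,d\Phi(s)$$

is continuous on the compact set $\{g_M:M\in\mathcal M\}\subset L^2(P)$. By (3), all the functions in this set have the same mean. Distinct elements therefore have differences of positive variance.

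A continuous Gaussian process on a compact metric space, with nondegenerate increments, a.s. has only one maximizer [Kim and Pollard (1990), Lemma 2.6]. Since $B(M,r_0)=\{g_M>0\}$ up to a null set, $\xi$ is well defined.

Fix $M\in\mathcal M$. Let $s_t$ be the $h$th smallest sample distance to $M$, and let $s_t'$ be the smallest radius with $P(B(M_t,s_t'))=1-\alpha$. Both tend to $r_0$, by Lemma 2.1 and the uniqueness of the radius. From (3),

$$V_t(M)\le V(M)+(\alpha-\alpha_t)\Phi(s_t)-t^{-1/2}G_tg_{M,s_t},$$

$$V_t(M_t)\ge V(M_t)+(\alpha-\alpha_t)\Phi(s_t')-t^{-1/2}G_tg_{M_t,s_t'}.$$

As $V_t(M_t)\le V_t(M)$ and $V(M_t)\ge V(M)$, we conclude that $G_tg_{M_t}\ge G_tg_M-o_P(1)$.

The sequence $(G_t,M_t,r_t)$ is asymptotically tight. Apply the last inequality to a countable dense subset of $\mathcal M$. Every weak limit then has the form $(G,M^*,r_0)$, with $M^*$ a maximizer. Since $\sigma\xi_t=G_t(B(M_t,r_t))$, this proves the convergence.

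Now take $m$ and $\kappa$ as in Lemma 4.1. The limit just found also holds for the sample sizes $t+m$, with $h$ unchanged. In (6), choose $f(q)=\varphi\big(\sqrt t(q-\alpha_t)/\sigma\big)$, where $\varphi\ge0$ is continuous with compact support. Dropping the indicator, dividing by $\alpha_t^m$ and using (7), we obtain

$$E\big[\varphi(\xi)e^{\kappa\xi}\big]\ge e^{\kappa^2/2}\,E\varphi(\xi+\kappa)\qquad\text{for all }\kappa>0.$$

In terms of the locally finite measure $\mu(dx)=e^{x^2/2}\Pr(\xi\in dx)$, this says that $\mu(S)\ge\mu(S-\kappa)$ for every Borel set $S$. A distribution function of $\mu$ is then monotone and midpoint convex, hence convex. So $\mu$ has a nondecreasing Lebesgue density, which is the second claim.

For the stated $h$, the guarantee tends to $\Pr(\xi\le z)$. By Theorem 4.1, the density of $\xi$ with respect to $N(0,1)$ is constant exactly when the optimal zone is unique. A nondecreasing density that is not constant gives $\Pr(\xi\le z)<\mathcal N(z)$ for every real $z$. □

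We now show that the zone of Section 3.3 repairs this failure, and that it loses nothing to first order when there is no failure to repair.

**Theorem 4.3.** *Let $L/\sqrt n\to\infty$, $L/n\to0$, $\nu=\lceil2L/\alpha\rceil$ and $h=\lfloor(1-\alpha)a\rfloor-L$. Build $\hat Z$ from the optimal subset of Definition* 2. *Then, for every absolutely continuous $P$,*

$$\Pr\big(P(\hat Z)\ge1-\alpha\big)\to1-\delta,\qquad P(\hat Z)=1-\alpha+O_P(n^{-1/2}).$$

*If the optimal zone is unique, then also*

$$\sqrt n\,\big(P(\hat Z)-(1-\alpha)\big)\longrightarrow_DN(z\sigma,\sigma^2).\tag{8}$$

**Proof.** Uniformly for $t\in[a,b]$, we have $t/n\to1$, $\alpha_t\to\alpha$ and $\sqrt n(\alpha_t-\alpha)\to\infty$. Since $T$ is independent of the data, results valid along all such sequences $t$ also hold at $T$.

*Step 1: a normal approximation.* For $m\ge0$ and $H\le T$, let

$$\Gamma(m,H,\theta)=\sum_{a\le i\le T}\binom iH\theta^i\Big/\sum_{a\le i\le(T+m)\wedge b}\binom iH\theta^i .$$

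This is nonincreasing in $m$. It is also nonincreasing in $H$, because $\binom i{H+1}/\binom iH$ increases with $i$. Recall that

$$\sum_{i\le s}\binom iH\theta^{i-H}(1-\theta)^{H+1}=\Pr\big(\mathrm{Bin}(s+1,\theta)\le s-H\big).$$

Both $(T-a)/\sqrt n$ and $(b-T)/\sqrt n$ tend to infinity in probability. So, if $\theta\to\alpha$ in probability, the normal approximation to the binomial gives

$$\Gamma(m,H,\theta)=\Psi\Big(\frac{T-H-\theta T}{\sigma\sqrt n},\ \frac{(1-\alpha)m}{\sigma\sqrt n}\Big)+o_P(1),\qquad \Psi(x,y)=\frac{\mathcal N(x)}{\mathcal N(x+y)}.\tag{9}$$

The error is uniform in $m$ and over bounded values of the first argument.

The function $\Psi$ is continuous on $\mathbb R\times(0,\infty]$. By the strict log-concavity of $\mathcal N$, it is strictly increasing in $x$, and its limits are 0 and 1. The solution $c(y)$ of $\Psi(c,y)=\delta$ is thus continuous and increasing on $(0,\infty]$, with $c(\infty)=-z$.

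*Step 2: the pivot of the optimal zone.* Put

$$m_0=(\tau-T)\wedge L,\qquad y_n=\frac{(1-\alpha)m_0}{\sigma\sqrt n}.$$

By Lemma 4.1, $1/y_n=O_P(1)$. For the zone $Z(A)$ we have $\Pr(R)\to1$. Also, $F(q)$ differs from $\Gamma(m_0,h,q)$ by at most one normalized term, which is $o_P(1)$. Theorem 3.1 and (9) now give

$$\Psi(-\xi_T,y_n)\longrightarrow_D\text{Uniform}(0,1).\tag{10}$$

*Step 3: locating $\hat r$.* For $r\ge r(A)$, let $q(r)=1-P(B(M(A),r))$, let $H(r)$ count the points among $X_1,\dots,X_T$ in $B(M(A),r)$, and put

$$x(r)=\frac{T-H(r)-\alpha T}{\sigma\sqrt n}.$$

The function $x$ decreases by steps of size $1/(\sigma\sqrt n)$, and its initial value tends to $+\infty$.

Take the first $m_0$ reserve points outside $Z(A)$, and let $m(r)$ of them be outside $B(M(A),r)$. Adding all $m_0$ points leaves $A$ optimal, so adding only these $m(r)$ does too. Hence, on $R_r$,

$$\Gamma(L,H(r),\alpha)\le F_r\le\Gamma(m(r),H(r),\alpha).\tag{11}$$

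Given the fitted sample, the successive outside points are independent with law $P_A$. The Glivenko–Cantelli theorem for their distances holds almost surely and uniformly in the underlying law, so it applies at the random index $m_0\to\infty$. It gives

$$\sup_r|m(r)/m_0-q(r)/q|=o_P(1).$$

Since $L/\nu\to\alpha/2$, the following hold simultaneously in $r$, with probability tending to 1:

- $R_r$ occurs if $q(r)\ge2\alpha/3$;
- $R_r$ fails, so that $F_r=0$, if $q(r)\le\alpha/3$;
- $m(r)\ge m_0/4$ if $q(r)>\alpha/3$.

Fix $\varepsilon,y_0>0$ and work on the event $y_n\ge y_0$. Choose $K$ with $-K<c(y_0/4)-1$.

If $-K\le x(r)\le c(y_n)-\varepsilon$, then $q(r)/q\to1$ uniformly. By (9) and (11), $F_r\le\Psi(x(r),y_n)+o_P(1)$.

If $x(r)<-K$, then either $F_r=0$ or, by the monotonicity of $\Gamma$, $F_r\le\Psi(-K,y_0/4)+o_P(1)$.

In both cases $F_r<\delta$, for all these $r$, with probability tending to 1. On the other hand, at a radius with $x(r)=-z+\varepsilon+o(1)$, the lower bound in (11) tends to $\mathcal N(-z+\varepsilon)>\delta$. Since $\varepsilon$ and $y_0$ are arbitrary,

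$$c(y_n)-o_P(1)\le x(\hat r)\le-z+o_P(1).\tag{12}$$

*Step 4: conclusion.* By (12), $x(\hat r)=O_P(1)$. The zones $Z(A)\subset\hat Z$ both have probability tending to $1-\alpha$. So (E2) gives $G_T(\hat Z)=\sigma\xi_T+o_P(1)$, and therefore

$$\sqrt n\,(q(\hat r)-\alpha)/\sigma=x(\hat r)+\xi_T+o_P(1)=O_P(1).\tag{13}$$

Let $\delta'<\delta$. If $y_n\ge y_0$ and $\Psi(-\xi_T,y_n)\le\delta'$, then $c(y_n)+\xi_T$ is bounded below by a positive constant. Thus (10), (12) and (13) imply $\liminf\Pr(q(\hat r)>\alpha)\ge\delta$. Theorem 3.3 gives the opposite bound.

Finally, if the optimal zone is unique, Theorem 4.1 gives $y_n\to\infty$ and $\xi_T\to_DN(0,1)$. Then $x(\hat r)\to-z$ in probability, and (13) becomes (8). □

**Remark 4.1.** The law in (8) is the one obtained by Wilks' rule when the centers are known in advance and all $n$ observations are spent on the radius. Here the centers are fitted to all but at most $L+\nu$ observations, and this number may exceed $\sqrt n$ by an arbitrarily slowly growing factor. Calibrating on the withheld points alone would give an error of order $L^{-1/2}$, which is then about $n^{-1/4}$.

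Replacing $\delta$ by $\delta-e^{-L/4}$, when this is positive, gives a guarantee of at least $1-\delta$ for finite $n$. It does not affect the proof of Theorem 4.3.

**Remark 4.2.** For a given $P$, the optimal radius is unique at all but countably many $\alpha$. To see this, write $u=1-\alpha$.

If $P(B(M,r))=u$ for two different radii, a zone with rational centers and radius lies between the two zones and has probability $u$. This excludes only countably many $u$.

For any other $u$, the function $C(M;P,\cdot)$ has derivative $\Phi(r)$ at $u$, where $P(B(M,r))=u$. Suppose that there are optimal radii $r^1<r^2$, and take a rational $s\in(\Phi(r^1),\Phi(r^2))$. Then $u$ is a strict local maximum of $v\mapsto\min_MC(M;P,v)-sv$. Each of these countably many functions has at most countably many strict local maxima.

## 5. Examples and applications.

*The standard normal law.* Let $P=N(0,\mathrm{Id})$, with $p\ge2$ and $k\ge2$. A unique optimal zone would be rotation invariant up to null sets. Being a finite union of closed balls, it would then be exactly invariant. By Lemma 2.1, some center is different from 0, so only finitely many points of the zone are at maximal distance from the origin. This contradicts invariance.

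Hence (2) fails for this law at every trimming level and for every penalty function. Theorem 4.3 still applies.

*More clusters than centers.* Let $p=1$, $\Phi(x)=x^2$ and $\ell=\lfloor k/(1-\alpha/2)\rfloor$, with $k$ so large that $k<\ell\le2k$. Let $P$ be the equal mixture of the symmetric triangular densities on $[5i-1,5i+1]$, $i=1,\dots,\ell$. Choose $r_0<1$ so that each interval $S_i=[5i-r_0,5i+r_0]$ has probability $(1-\alpha)/k$.

For $M=(m_1,\dots,m_k)$, we have $Pg_{M,r_0}\le\sum_jPg_{m_j,r_0}$, and each summand is largest exactly at the modes. It follows from (3) that the minimizers of $V$ are the choices of $k$ different modes, all with radius $r_0$.

Write $G(f)=W(f)-(Pf)W(1)$, where $W$ is the isonormal process on $L^2(P)$. The standardized variables $\eta_i\propto W(g_{5i,r_0})$ are independent $N(0,1)$, and $M^*$ selects the $k$ largest. Let $\Sigma_k$ be the sum of these $k$ values, and let $\varrho$ be the correlation between $\eta_i$ and $W(I_{S_i})$. On $S_i$, the function $g_{5i,r_0}$ is at most $r_0^2$ and has conditional mean at least $2r_0^2/3$. Hence $\varrho\ge\sqrt{2/3}$.

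Regressing each $W(I_{S_i})$ on $\eta_i$ gives

$$\sigma\xi=\varrho\sqrt{(1-\alpha)/k}\ \Sigma_k+\zeta,\qquad E\zeta^2\le4 .$$

Form $\ell-k$ disjoint pairs of the $\eta_i$, and keep the larger member of each pair together with all the unpaired variables. This shows that $E\Sigma_k\ge(\ell-k)/\sqrt\pi$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Sigma_k\le k$.

Therefore $\xi\to+\infty$ in probability as $k\to\infty$. For any fixed $\alpha$ and $\delta$, the limiting guarantee of the usual zone can thus be arbitrarily close to zero, even on the line.

*Other criteria.* Theorem 3.1 uses nothing about the sample space or the way the points are selected. It applies to the minimum covariance determinant, to least trimmed squares and to trimmed $k$-nets. It also applies to the outputs of concentration steps or simulated annealing, provided that the zone is computed from the labeled retained points.

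Theorem 3.3 holds, with the same proof, when $d(x,M(A))$ is replaced by any measurable score that is computed from $A$ and has a continuous distribution under $P$.

*Sketch of the algorithm.* For a general procedure, the pivot of one zone needs at most $L$ reruns. For the exact optimum, far fewer are needed:

1. Solve (1) on $X_1,\dots,X_T$.
2. List the reserve points outside the zone, and find $m_0$ by bisection. This takes $O(\log L)$ refits.
3. In the definition of $\hat r$, replace $F_r$ on $R_r$ by its upper bound $\Gamma(m(r),H(r),\alpha)$, which requires only counting.

The last step can only enlarge the zone, so Theorem 3.3 remains true. Theorem 4.3 also remains true, since its proof uses $F_r$ only through (11) and Theorem 3.3.
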